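# Exact Bayesian inference under the perfect phylogeny model in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Noisy *variant allele frequency* (VAF) data rarely single out one tree under the *Perfect Phylogeny Model* (PPM), so one wants the whole distribution of trees that explain them. Ray *et al.* (2019) obtain exact answers by scanning all $q^{q-2}$ trees on $q$ nodes. The samplers used for larger trees have no accuracy guarantee, and the noiseless problem is NP-complete with only two samples.

**Results:** We show that noise makes the posterior far easier to compute than the best tree. For any fixed number of samples $p$ and noise level $\sigma$, and for every data set, we draw from the *exact* posterior in expected time $\exp(\mathcal O(\log^{p+1}q))$. The time remains $\exp(q^{o(1)})$ as long as $p/\sigma=q^{o(1)}$. Within the same bounds we approximate the marginal likelihood and all ancestry probabilities deterministically, with small relative error. This range cannot be enlarged to a power of $q$: for every $\delta>0$, sampling is NP-hard when $p=2$ and $\sigma\ge q^{-\delta}$, and also when $\sigma$ is fixed and $p\le q^{\delta}$. In contrast, the maximum likelihood is NP-hard to approximate within a factor $\exp(q^{1-\delta})$, even when $p=2$ and $\sigma$ is fixed.

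## 1 Introduction

Bulk sequencing of a tumor, or of a bacterial population, estimates the fraction of cells that carry each mutation. Under the PPM, each mutation arises once and is inherited by all descendants, so these fractions constrain the evolutionary tree. Usually they leave many trees plausible (Qi *et al.*, 2019; Marangola *et al.*, 2026). A claim that one mutation preceded another should therefore come with a probability.

Ray *et al.* (2019) point out that, when inference is approximate, a poor answer may be the fault of either the model or the algorithm. Their tool, EXACT, removes this doubt by scoring every tree. It takes $\exp(\Theta(q\log q))$ steps, which amounts to hours on a GPU at $q=11$. Does exact inference have to cost this much, or even exponentially much?

We show that it does not, if the quantity sought is the posterior of their Bayesian model. Our algorithm rests on two facts. First, on a small cell of frequency space, the likelihoods of all mutations are close to nonnegative combinations of a few common functions. Second, although the number of cells is exponential in $p$, a single phylogeny can visit only polynomially many of them. Together these facts reduce the sum over trees to a small dynamic program, and a rejection step removes the approximation error. The results are as follows.

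**1.** The exact posterior over trees and mutant proportions can be sampled in quasi-polynomial time for fixed $p$ and $\sigma$, and in time $\exp(q^{o(1)})$ when $p/\sigma=q^{o(1)}$ (Theorem 3.1). The data need not come from the model. Missing entries and unequal variances are allowed.

**2.** Sampling becomes NP-hard once either $p$ or $1/\sigma$ may be a small power of $q$ (Theorem 4.2). Maximizing the likelihood is NP-hard even when both are constant (Theorem 4.1).

**3.** The sampler can infer a clustering of the mutations jointly with the tree, within the same time bound (Theorem 3.8). For fixed $p$ and equal variances, the optimization problem of EXACT can itself be solved exactly in single-exponential time (Theorem 3.7).

## 2 Background and Related Work

El-Kebir *et al.* (2015) prove that it is NP-complete to decide whether noiseless frequencies fit some tree. El-Kebir *et al.* (2016) prove this for two samples. Qi *et al.* (2019) show that counting and uniformly sampling the fitting trees are hard. They also find experimentally that PhyloWGS (Deshwar *et al.*, 2015) and Canopy (Jiang *et al.*, 2016) do not sample these trees uniformly.

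For noisy data, the closest work is that of Jia *et al.* (2018) and Ray *et al.* (2019). They compute the best fit of one tree exactly in $\mathcal O(q^2p)$ steps and then enumerate the trees. Schmidt *et al.* (2025) speed up the fit of one tree. Pairtree (Wintersinger *et al.*, 2022) and Orchard (Kulman *et al.*, 2023) reach much larger trees, by MCMC and by stochastic search, but do not bound the time needed to come close to the posterior. We know of no earlier worst-case bound below $\exp(\Theta(q\log q))$ for either the posterior or the most likely tree under Gaussian noise.

Several of our tools are borrowed:

- Grouping the terms of a low-rank sum by counts is how Barvinok (1996) computes permanents of bounded rank.
- Local polynomial expansions of Gaussians underlie the fast Gauss transform (Greengard and Strain, 1991).
- Dynamic programming over subsets goes back to Held and Karp (1962). Koivisto and Sood (2004) use it for exact Bayesian structure learning.
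- Dyer (2003) follows a rounded dynamic program by rejection sampling.

Ma *et al.* (2019) show, in a different and continuous setting, that sampling can be easier than optimization.

## 3 Materials and Methods

We use the model of Ray *et al.* (2019). Let $\mathcal T$ be the set of trees on $[q]=\{1,\dots,q\}$, $q\ge3$, rooted at the null mutation $1$. Let $V=\{2,\dots,q\}$ and $n=q-1$. For a tree $T$, let $\mathcal D_v$ be the set consisting of $v$ and its descendants.

Let $\mathcal M$ be the set of nonnegative $q\times p$ matrices whose columns sum to one. The entry $M_{v,s}$ is the fraction of mutant $v$ in sample $s$. We use the $np$ entries in the rows $V$ as coordinates on $\mathcal M$. The frequency of mutation $v$ in sample $s$ is

$$F_{v,s}=\sum_{u\in\mathcal D_v}M_{u,s}. \tag{1}$$

We write $F_v\in[0,1]^p$ for row $v$ of $F$.

### 3.1 Inference

For each pair $(v,s)$ in a set $O\subseteq V\times[p]$, we observe a rational number $\hat F_{v,s}\in[0,1]$. The noise is modeled as independent and Gaussian, with known rational variances $\Sigma_{v,s}\ge\sigma^2$, where $\sigma\le1$. Put $\beta=\sigma^{-2}$ and

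$$L_{v,s}(x)=\exp\Big(-\frac{(x-\hat F_{v,s})^2}{2\Sigma_{v,s}}\Big),\qquad L_v(x)=\prod_{s}L_{v,s}(x_s),$$

with $L_{v,s}=1$ for $(v,s)\notin O$. The priors on $T$ and $M$ are uniform. Define

$$w(T,M)=\prod_{v\in V}L_v(F_v),\qquad W(T)=\int_{\mathcal M}w(T,M)\,dM,\qquad Z=\sum_{T\in\mathcal T}W(T). \tag{2}$$

The *posterior* has density $w/Z$, and gives the tree $T$ probability $W(T)/Z$. The marginal likelihood is $Z$ times an explicit constant.

EXACT instead scores a tree by its best fit,

$$\mathcal C(T)=\min_{M\in\mathcal M}\sum_{(v,s)\in O}\frac{(F_{v,s}-\hat F_{v,s})^2}{\Sigma_{v,s}},\qquad\text{so that}\quad \max_M w(T,M)=e^{-\mathcal C(T)/2}. \tag{3}$$

Our main theorem concerns (2). We return to (3) in Sections 3.5.1 and 4. Running times count bit operations and omit a factor polynomial in the input length.

**Theorem 3.1.** *Let $\varepsilon\in(0,1]$, let $k\ge2$ be an integer, and put $g=\lceil 6p\beta(q/\varepsilon)^{1/k}\rceil$. In time*

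$$\exp\Big(\mathcal O\Big(\binom{p+k-1}{p}\,p\,g\log g\,\log\frac{gq}{\varepsilon}\Big)\Big) \tag{4}$$

*one can deterministically compute $Z$, and the posterior probability of every event "$u$ is an ancestor of $v$", within a factor $e^{\pm2\varepsilon}$. In expected time (4), with $\varepsilon=1$, one can draw $(T,M)$ from the exact posterior, reporting $M$ to any requested number of digits.*

**Corollary 3.2.** *For fixed $p$ and $\sigma$, these tasks take time $\exp(\mathcal O(\log^{p+1}(q/\varepsilon)))$. If $p/(\sigma\varepsilon)=q^{o(1)}$, they take time $\exp(q^{o(1)})$.*

Repeated draws are independent, so the posterior mean of any other bounded statistic can be estimated with ordinary confidence intervals. We now describe the algorithm. The proofs are in Section 6.

### 3.2 A few types per cell

Divide $[0,1]$ into the intervals $[0,\frac1g),\dots,[\frac{g-1}{g},1]$. Their products divide $[0,1]^p$ into $g^p$ *cells*. On the cell with lower corner $z$, let $\xi=g(x-z)\in[0,1]^p$, and consider the functions

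$$1,\qquad \xi^\alpha,\qquad 1-\xi^\alpha\qquad(\alpha\in\mathbb N^p,\ 1\le|\alpha|<k),$$

extended by zero outside the cell. A *type* $t$ is a cell together with one of these functions, which we denote by $\phi_t$. Let $\Theta$ be the set of types. Every $\phi_t$ is nonnegative, and each cell has at most $r=2\binom{p+k-1}{p}$ types.

**Lemma 3.3.** *One can compute rational numbers $c_{v,t}\ge0$ such that $\tilde L_v=\sum_t c_{v,t}\phi_t$ satisfies $|\ln(\tilde L_v/L_v)|\le\varepsilon/(4q)$ on all of $[0,1]^p$.*

We may thus imagine that mutation $v$ first picks a type $t$, with weight $c_{v,t}$. After this choice, mutations of the same type are interchangeable, and only the number of mutations of each type matters.

### 3.3 A phylogeny visits few cells

This alone saves nothing once $p\ge\log_2q$, because there are then more cells than mutations. The following property of the PPM removes the obstacle.

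**Lemma 3.4.** *For every $T$ and $M$, the points $\{F_v\}$ lie in at most $K=\lfloor 2pg(1+\ln g)\rfloor$ cells.*

The reason is that at most $g/i$ disjoint lineages can have frequency at least $i/g$ in one sample. The lowest nodes of these lineages determine the cells of all the other nodes.

A *count vector* is an $m\in\mathbb N^\Theta$ with $|m|=\sum_tm_t\le n$. We call it *sparse* if the types with $m_t>0$ belong to at most $K$ cells. There are at most $(g^pq^r)^K$ sparse vectors, and they are the only ones that we need.

### 3.4 Summing over all trees

Let $N=\lceil4p\beta q^2/\varepsilon\rceil$ and $X=\{0,\frac1N,\dots,1\}^p$. Let $\mathcal M_N$ be the set of matrices in $\mathcal M$ with rows in $X$. Define

$$\tilde w(T,M)=\prod_{v\in V}\tilde L_v(F_v),\qquad \tilde W(T)=\sum_{M\in\mathcal M_N}\tilde w(T,M),\qquad \tilde Z=\sum_T\tilde W(T).$$

For $M\in\mathcal M$, let $M^\circ\in\mathcal M_N$ be obtained by rounding its coordinates down to multiples of $1/N$.

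**Lemma 3.5.** *For every $T$ and $M$,*

$$\Big|\ln\frac{w(T,M)}{\tilde w(T,M^\circ)}\Big|\le\frac\varepsilon2,\qquad \Big|\ln\frac{W(T)}{N^{-np}\,\tilde W(T)}\Big|\le\varepsilon.$$

A *loaded forest* is a rooted forest with a vector $F_v\in X$ at each node, such that $F_v$ is coordinatewise at least the sum of the vectors of the children of $v$. Its *load* is the sum of the vectors at its roots. Deleting node $1$ identifies $\mathcal T\times\mathcal M_N$ with the set of loaded forests on $V$ whose load lies in $X$.

Take any set of labeled nodes, with types $\theta(v)$ whose counts are $m$. Give a loaded forest on this set the weight $\prod_v\phi_{\theta(v)}(F_v)$. For $x\in X$, let $G(m,x)$ be the total weight of the loaded forests of load $x$. Let $H(m,x)$ be the total weight of those that consist of a single tree. Both depend on the node set only through $m$.

Let $A(m)$ be the sum of $\prod_v c_{v,\theta(v)}$ over all assignments $\theta$ of types to the mutations $2,\dots,|m|+1$ that have counts $m$.

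**Lemma 3.6.** *We have $A(0)=1$ and $G(0,x)=\mathbf 1[x=0]$. For $m\ne0$, let $t_0$ be the first type with $m_{t_0}>0$. Then*

$$A(m)=\sum_{t:\,m_t>0}c_{|m|+1,t}\,A(m-e_t), \tag{5}$$

$$H(m,x)=\sum_{t:\,m_t>0}m_t\,\phi_t(x)\sum_{y\le x}G(m-e_t,y), \tag{6}$$

$$G(m,x)=\sum_{e_{t_0}\le m'\le m}\binom{m-e_{t_0}}{m'-e_{t_0}}\sum_{y\le x}H(m',y)\,G(m-m',x-y). \tag{7}$$

*Here $e_t$ is a unit vector, $y$ ranges over $X$, and a binomial coefficient of vectors is the product of the coordinatewise ones. Moreover,*

$$\tilde Z=\sum_{m\text{ sparse},\ |m|=n}\ \sum_{x\in X}A(m)\,G(m,x). \tag{8}$$

Every vector below a sparse vector is sparse, so the recurrences never leave the sparse vectors. All their terms are nonnegative, so they can be traced backwards to sample.

---

**Algorithm 1** Exact posterior sample (input: $\hat F$, $\Sigma$, $k$; output: $T$, $M$)

1. With $\varepsilon=1$, compute the coefficients $c_{v,t}$ of Lemma 3.3.
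2. Tabulate (5)–(7) for all sparse $m$, in order of increasing $|m|$.
3. Draw $(m,x)$ in proportion to its term in (8).
4. Trace (5) back to assign types to the mutations.
5. Trace (6)–(7) back to obtain $(T,M^\circ)\in\mathcal T\times\mathcal M_N$.
6. Add an independent uniform number from $[0,1/N)$ to each coordinate of $M^\circ$, and call the result $M$.
7. If $M\in\mathcal M$, **return** $(T,M)$ with probability $w(T,M)/(e^{1/2}\tilde w(T,M^\circ))$.
8. If nothing was returned, go to line 3.

---

Line 7 cancels the errors due to both the types and the grid. Each round succeeds with probability greater than $1/5$.

### 3.5 Extensions

The proofs for this section are in Section 7.

#### 3.5.1 Small trees and low noise

When $\sigma$ is very small, it is better to give each mutation its own type. This also yields an algorithm for the problem that EXACT solves.

**Theorem 3.7.** *(a) The tasks of Theorem 3.1 can be done in time $3^q(pq/(\sigma\varepsilon))^{\mathcal O(p)}$.*

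*(b) Suppose that all entries are observed, that the variances are equal, and that the entries of $\hat F$ have common denominator $d$. Then a tree that exactly minimizes $\mathcal C$ can be found in time $2^{\mathcal O(pq)}d^{\mathcal O(p)}$.*

#### 3.5.2 Clustering

EXACT clusters the mutations before it searches for a tree. We can instead average over clusterings. A *clone tree* is a partition of $V$ into nonempty blocks $B_1,\dots,B_\ell$, together with a tree on the blocks and the root. All mutations in a block share its frequency vector.

Give a clone tree prior weight $\kappa(\ell)\prod_i\omega(|B_i|)$, where $\kappa$ and $\omega$ are tables of nonnegative rationals. Given the clone tree, let the columns of $M$ be uniform on the simplex over its $\ell+1$ nodes. This includes a Chinese restaurant process prior on the partition followed by a uniform tree.

**Theorem 3.8.** *Within the time bounds of Theorem 3.1, one can sample the exact joint posterior of the partition, the tree and $M$, and compute its normalizing constant within a factor $e^{\pm\varepsilon}$.*

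#### 3.5.3 Other noise models

For $\beta\ge1$, call a positive function $L$ on $[0,1]$ *$\beta$-smooth* if, for every $x\in[0,1]$,

$$\frac{L(x+z)}{L(x)}=\sum_{j\ge0}a_jz^j\quad\text{with}\quad|a_j|\le\beta^j, \tag{9}$$

whenever $|z|<1/\beta$ and $x+z\in[0,1]$. The proofs of Theorems 3.1 and 3.8 use only that each $L_{v,s}$ is $\beta$-smooth, and that its values and coefficients can be computed efficiently.

In particular, they apply to read counts. Let $L(x)=f(x)^a(1-f(x))^b$, where $1\le a+b\le d$ and $f$ is a rational affine map from $[0,1]$ into $[e_0,1-e_0]$. Here $e_0$ is a sequencing error rate. The ratio in (9) is $(1+c_1z)^a(1+c_2z)^b$ with $|c_i|\le1/e_0$, so we may take $\beta=d/e_0$.

## 4 Hardness Results

In this section all entries are observed and all variances equal $\sigma^2$. The first result shows that Theorem 3.1 depends on integrating over $M$ and summing over trees.

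**Theorem 4.1.** *Fix $\delta\in(0,1)$ and a rational $\sigma\in(0,1]$. For $p=2$, it is NP-hard to distinguish $\max_{T,M}w=1$ from $\max_{T,M}w<\exp(-q^{1-\delta})$.*

The second shows that neither parameter in Corollary 3.2 can be allowed to grow as a power of $q$.

**Theorem 4.2.** *Fix $\delta\in(0,1)$, and consider either of the following classes of inputs:*

*(i) $p=2$ and $\sigma\ge q^{-\delta}$;*

*(ii) $\sigma$ equal to any fixed rational in $(0,1]$, and $p\le q^\delta$.*

*Suppose that, on this class, an algorithm samples $T$ within total variation distance $1/2$ of the posterior. If its expected time is polynomial, then $\mathrm{NP}=\mathrm{RP}$. If its expected time is $\exp(q^{o(1)})$, then every problem in $\mathrm{NP}$ has a randomized algorithm that takes time $\exp(\nu^{o(1)})$ on inputs of length $\nu$.*

The last conclusion would contradict the randomized form of the Satisfiability Hypothesis. We do not use the Exponential Time Hypothesis. See MIT Hardness Group *et al.* (2026) for the status of both.

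Theorem 4.1 and case (i) are proved in Section 8. They amplify a packing construction, in the spirit of the two-sample reduction of El-Kebir *et al.* (2016), by repeating mutations.

Case (ii), proved in Section 9, needs a different idea. At fixed $\sigma$, the prior volume can outweigh the gain from a perfect fit. We therefore encode a graph in the *fluctuations* of the frequencies. Two mutations on one lineage fluctuate together, so samples that pull their frequencies in opposite directions favor trees that put them on different lineages. If there is room for only three lineages, the posterior concentrates on trees that encode 3-colorings.

## 5 Discussion and Future Work

Under the PPM with fixed noise and a fixed number of samples, exact posterior inference is easier than finding the most likely tree, unless NP has quasi-polynomial time algorithms. The best fit can depend on differences in the data that are far smaller than the noise. The posterior depends on the data smoothly enough to be computed from a few types per cell.

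These are asymptotic results, and we have not implemented the algorithms. At realistic noise levels the exponent in (4) is too large for direct use. Theorem 3.7(a), with very few samples, is the closest to practice.

**Future work:** We do not know whether polynomial time is possible for fixed $p$ and $\sigma$. For one sample and very small $\sigma$, our hardness results do not apply. It is also open whether enumeration can be replaced by a $2^{\mathcal O(q)}$-time algorithm when $p$ is polynomial in $q$.

## References

Barvinok, A. (1996). Two algorithmic results for the traveling salesman problem. *Math. Oper. Res.*, 21.

Deshwar, A. G. *et al.* (2015). PhyloWGS: reconstructing subclonal composition and evolution from whole-genome sequencing of tumors. *Genome Biol.*, 16.

Dyer, M. (2003). Approximate counting by dynamic programming. *STOC*.

El-Kebir, M., Oesper, L., Acheson-Field, H. and Raphael, B. J. (2015). Reconstruction of clonal trees and tumor composition from multi-sample sequencing data. *Bioinformatics*, 31.

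El-Kebir, M., Satas, G., Oesper, L. and Raphael, B. J. (2016). Multi-state perfect phylogeny mixture deconvolution and applications to cancer sequencing. arXiv:1604.02605.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Greengard, L. and Strain, J. (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*, 12.

Held, M. and Karp, R. M. (1962). A dynamic programming approach to sequencing problems. *J. SIAM*, 10.

Jia, B., Ray, S., Safavi, S. and Bento, J. (2018). Efficient projection onto the perfect phylogeny model. *NeurIPS*; arXiv:1811.01129.

Jiang, Y. *et al.* (2016). Assessing intratumor heterogeneity and tracking longitudinal and spatial clonal evolutionary history by next-generation sequencing. *PNAS*, 113.

Koivisto, M. and Sood, K. (2004). Exact Bayesian structure discovery in Bayesian networks. *JMLR*, 5.

Kulman, E. *et al.* (2023). Orchard: building large cancer phylogenies using stochastic combinatorial search. arXiv:2311.12917.

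Ma, Y.-A. *et al.* (2019). Sampling can be faster than optimization. *PNAS*, 116.

Marangola, J., Sheikholeslami, A. and Bento, J. (2026). Constraints on the perfect phylogeny mixture model and their effect on reducing degeneracy. arXiv:2512.24930.

MIT Hardness Group *et al.* (2026). ETH is dead, long live SH. arXiv:2611.02650.

Qi, Y., Pradhan, D. and El-Kebir, M. (2019). Implications of non-uniqueness in phylogenetic deconvolution of bulk DNA samples of tumors. *Algorithms Mol. Biol.*, 14.

Ray, S., Jia, B., Safavi, S., van Opijnen, T., Isberg, R., Rosch, J. and Bento, J. (2019). Exact inference under the perfect phylogeny model. arXiv preprint.

Schmidt, H., Qi, Y., Raphael, B. J. and El-Kebir, M. (2025). Fast tumor phylogeny regression via tree-structured dual dynamic programming. *Bioinformatics*, 41.

Wintersinger, J. A. *et al.* (2022). Reconstructing complex cancer evolutionary histories from multiple bulk DNA samples using Pairtree. *Blood Cancer Discov.*, 3.

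# Supplementary material

## 6 Analysis of Algorithm 1

We first check that the Gaussian likelihoods are $\beta$-smooth. For $x\in[0,1]$ we have $L_{v,s}(x+z)/L_{v,s}(x)=\exp(bz-cz^2)$, where $|b|\le\beta$ and $0\le c\le\beta/2\le\beta^2/2$. The absolute values of the coefficients of this series are therefore at most the coefficients of

$$\exp\Big(\sum_{j\ge1}\frac{(\beta z)^j}{j}\Big)=\frac1{1-\beta z}.$$

This proves (9). The case $j=1$ of (9) shows that $\ln L_{v,s}$ is $\beta$-Lipschitz.

**Proof of Lemma 3.3.** Let $\eta=p\beta/g$. Then $\eta\le1/6$ and $\eta^k\le\varepsilon/(36q)$. On the cell with corner $z$, multiplying the $p$ series (9) gives

$$\frac{L_v(x)}{L_v(z)}=1+\sum_{|\alpha|\ge1}b_\alpha\xi^\alpha,\qquad |b_\alpha|\le(\beta/g)^{|\alpha|}.$$

There are at most $p^j$ indices with $|\alpha|=j$, so $\sum_{|\alpha|=j}|b_\alpha|\le\eta^j$. Hence $\sum_\alpha|b_\alpha|\le1/5$, and the series is at least $4/5$.

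The terms with $|\alpha|\ge k$ sum to at most $\frac65\eta^k$ in absolute value. Dropping them causes a relative error of at most $2\eta^k$. This changes the logarithm by at most $4\eta^k\le\varepsilon/(8q)$.

In the remaining polynomial, rewrite each term with $b_\alpha<0$ as $|b_\alpha|(1-\xi^\alpha)-|b_\alpha|$. The constant term stays at least $4/5$, so the polynomial is a nonnegative combination of the functions of this cell. Finally, replace $L_v(z)$ by a rational number within a factor $e^{\pm\varepsilon/(8q)}$ of it. ∎

**Proof of Lemma 3.4.** For $s\in[p]$ and $i\in[g-1]$, let $S_{s,i}=\{v\in[q]:F_{v,s}\ge i/g\}$. The cell of $F_v$ is determined by which of these sets contain $v$.

Let $Y_{s,i}$ be the set of nodes of $S_{s,i}$ that have no proper descendant in $S_{s,i}$. The sets $\mathcal D_y$, $y\in Y_{s,i}$, are disjoint, and each has mass at least $i/g$ in sample $s$. Hence $|Y_{s,i}|\le g/i$. The union $Y$ of all the $Y_{s,i}$ is nonempty, because the root belongs to every $S_{s,i}$, and $|Y|\le pg(1+\ln g)$.

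Frequencies do not increase from parent to child. Therefore $v\in S_{s,i}$ if and only if $\mathcal D_v$ meets $Y_{s,i}$, and the cell of $F_v$ is determined by $\mathcal D_v\cap Y$. Any two of the sets $\mathcal D_v\cap Y$ are nested or disjoint. Such a family has at most $2|Y|-1$ nonempty members. Counting the empty set as well, at most $2|Y|\le K$ cells are visited. ∎

**Proof of Lemma 3.5.** Suppose that $M\in\mathcal M$ and $M'\in\mathcal M_N$ give frequencies that differ by at most $n/N$ in every entry. The Lipschitz bound and Lemma 3.3 then give

$$|\ln w(T,M)-\ln\tilde w(T,M')|\le\frac{\beta pn^2}{N}+\frac{n\varepsilon}{4q}\le\frac\varepsilon2. \tag{10}$$

By (1), this applies to $M'=M^\circ$, which is the first claim. The matrices with a given rounding occupy volume at most $N^{-np}$. Hence $W(T)\le e^{\varepsilon/2}N^{-np}\tilde W(T)$.

For the lower bound, associate with each $M'\in\mathcal M_N$ the cube of points with coordinates

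$$M_{v,s}=\frac{NM'_{v,s}+\zeta_{v,s}}{N+n},\qquad\zeta\in[0,1)^{V\times[p]}.$$

These cubes are disjoint. They lie in $\mathcal M$, because the coordinates in each column sum to at most $1$. On such a cube,

$$|F_{v,s}-F'_{v,s}|=\frac{\big|\sum_{u\in\mathcal D_v}\zeta_{u,s}-nF'_{v,s}\big|}{N+n}\le\frac nN.$$

By (10), $W(T)\ge e^{-\varepsilon/2}(N+n)^{-np}\tilde W(T)$. Since $(1+n/N)^{np}\le e^{\varepsilon/4}$, the second claim follows. ∎

**Proof of Lemma 3.6.** Equation (5) conditions on the type of the last mutation.

For (6), a tree of load $x$ has a root of some type $t$, which can be chosen in $m_t$ ways and has weight $\phi_t(x)$. Deleting the root leaves an arbitrary loaded forest of load $y\le x$.

For (7), fix one node of type $t_0$. Condition on the counts $m'$ and the load $y$ of the tree that contains it. The binomial coefficient counts the choices for the other nodes of this tree. The remaining nodes form an arbitrary loaded forest of load $x-y$.

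Expanding $\prod_v\sum_tc_{v,t}\phi_t(F_v)$, and grouping the type assignments by their counts, gives (8) without the restriction to sparse vectors. A forest has nonzero weight only if each $F_v$ lies in the cell of the type of $v$. By Lemma 3.4, the terms with non-sparse $m$ therefore vanish. ∎

**Proof of Theorem 3.1.** *Running time.* There are at most $(g^pq^r)^K\le(gq)^{rK}$ sparse vectors, since $r\ge p$. The number of arithmetic operations needed for the tables is polynomial in this bound and in $|X|=(N+1)^p$.

All table entries have a common denominator, namely $N^{kn}$ times the product of the denominators of the $c_{v,t}$. Each entry is a sum of at most $(q|\Theta||X|)^{\mathcal O(q)}$ products of at most $n$ numbers $c_{v,t}$ or $\phi_t(x)$. So the bit lengths are polynomial in $q$, $|\Theta|$, $N$ and the input length.

As $\log N=\mathcal O(\log(gq/\varepsilon))$, the total time is $\exp(\mathcal O(rK\log(gq/\varepsilon)))$, which is (4).

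*Marginal likelihood and ancestry.* By Lemma 3.5, $N^{-np}\tilde Z$ is within a factor $e^{\pm\varepsilon}$ of $Z$.

For distinct $u,v\in V$, give $u$ and $v$ private types $t_u$ and $t_v$. These have functions $\tilde L_u$ and $\tilde L_v$, are chosen with coefficient $1$, and are ignored in the definition of sparsity. This multiplies the number of count vectors by at most four. In (6), omit the term $t=t_u$ whenever $m_{t_v}=0$. The recurrences now count exactly those forests in which the subtree of $u$, if $u$ is present, contains $v$. So (8) becomes the sum of $\tilde W(T)$ over the trees in which $u$ is an ancestor of $v$. Lemma 3.5 holds tree by tree, so dividing by $\tilde Z$ gives the probability within a factor $e^{\pm2\varepsilon}$.

*Sampling.* To trace a recurrence back, choose one of its terms in proportion to its value. In (6), then choose the root uniformly among the nodes of type $t$. In (7), choose the node set uniformly among those counted by the binomial coefficient. By the decompositions in the proof of Lemma 3.6, lines 3–5 produce $(T,M^\circ)$ with probability $\tilde w(T,M^\circ)/\tilde Z$.

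The number in line 7 is at most $1$, by Lemma 3.5. One round therefore returns $(T,M)\in\mathcal T\times\mathcal M$ with density

$$\frac{\tilde w(T,M^\circ)}{\tilde Z}\cdot N^{np}\cdot\frac{w(T,M)}{e^{1/2}\tilde w(T,M^\circ)}=\frac{N^{np}}{e^{1/2}\tilde Z}\,w(T,M).$$

This is proportional to the posterior. Its total mass is at least $e^{-3/2}>1/5$, again by Lemma 3.5.

Exact real arithmetic is not needed. Implement line 7 by a comparison with one more uniform number, and reveal the bits of all the uniform numbers only as required. Membership in $\mathcal M$ is given by $p$ linear inequalities, and the acceptance probability is Lipschitz. So the chance that $j$ bits of each number leave the outcome undecided is at most $2^{-j}N^{\mathcal O(1)}$, and the expected extra work is polynomial. Further digits of $M$ are fresh random bits. ∎

**Proof of Corollary 3.2.** For fixed $p$ and $\sigma$, take $k=\lceil\log_2(q/\varepsilon)\rceil$. Then $g=\mathcal O(1)$, and the binomial coefficient in (4) is $\mathcal O(k^p)$.

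If $p/(\sigma\varepsilon)=q^{o(1)}$, take $k=\max\{2,\lceil\sqrt{\ln q/\ln(p+1)}\,\rceil\}$. Then $k\to\infty$, so $g=q^{o(1)}$. Also, for large $q$,

$$\binom{p+k-1}{p}\le(p+1)^{k-1}\le\exp\sqrt{\ln q\,\ln(p+1)}=q^{o(1)}.\qquad∎$$

## 7 Proofs for the extensions

**Proof of Theorem 3.7.** (a) Give each $v$ a private type, whose function is a rational approximation of $L_v$ on $X$ within a factor $e^{\pm\varepsilon/(4q)}$. Count vectors are now subsets of $V$, and we keep all of them. There are $3^n$ pairs $m'\le m$, so the tables take time $3^nN^{\mathcal O(p)}$. The rest of the proof of Theorem 3.1 is unchanged.

(b) Fix an optimal tree and a sample $s$. Let $f\in\mathbb R^V$ be the optimal frequencies in this sample, and let $\hat f$ be the data. Then $f$ is the Euclidean projection of $\hat f$ onto the polytope

$$f_v-\sum_{u\text{ child of }v}f_u\ge0\quad(v\in[q]),\qquad\text{where } f_1=1.$$

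It is also the projection of $\hat f$ onto the affine space defined by the active constraints. Write a maximal independent set of these as $Ef=c$, with $E$ and $c$ integral. Then

$$f=\hat f-E^\top(EE^\top)^{-1}(E\hat f-c).$$

So $f$ has common denominator $d\,d_s$, where $d_s=\det(EE^\top)$, or $d_s=1$ if no constraint is active. If $v$ has $n_v$ children, its constraint row has squared norm at most $1+n_v$. Hadamard's inequality gives $d_s\le\prod_v(1+n_v)\le2^{q-1}$.

Try every $(d_1,\dots,d_p)\in[2^{q-1}]^p$, using mesh $1/(d\,d_s)$ in coordinate $s$ of $X$. Run (6)–(7) with private types, with $(\min,+)$ in place of $(+,\times)$, and with node cost $\|x-\hat F_v\|^2$. Minimize over the final load. Each run finds the best feasible pair $(T,M)$ on its grid, and one of the grids contains a global optimum. The total time is $2^{pq}\,3^q\,(2^qd)^{\mathcal O(p)}$. ∎

**Proof of Theorem 3.8.** The nodes of a loaded forest are now blocks. Let a formal variable $\chi$ count them, and replace (6) by

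$$H(m,x)=\chi\sum_{0\ne m'\le m}\binom{m}{m'}\,\omega(|m'|)\prod_t\phi_t(x)^{m'_t}\sum_{y\le x}G(m-m',y).$$

This conditions on the counts $m'$ of the root block. Equations (5) and (7) are unchanged, and Lemma 3.4 applies to the tree of blocks.

With $\ell$ blocks, the prior density of $M$ is $(\ell!)^p$ and a grid cube has volume $N^{-\ell p}$. So in (8) we replace $\chi^\ell$ by $\kappa(\ell)(\ell!)^pN^{-\ell p}$. The proof of Lemma 3.5 holds for each clone tree, with $\ell$ rows of coordinates in place of $n$, because $\ell\le n$. The sampler draws $\ell$ together with $(m,x)$, traces back the coefficient of $\chi^\ell$, and applies lines 6–8 as before. ∎

## 8 Hardness with two samples

We reduce from 3-Partition. The input consists of positive integers $b_1,\dots,b_{3\ell}$, strictly between $b/4$ and $b/2$, with sum $\ell b$. The question is whether they can be split into $\ell$ groups of sum $b$. This is NP-complete even when $b$ is bounded by a polynomial in $\ell$ (Garey and Johnson, 1979).

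Let $J=4\ell$. Call the indices $j\le3\ell$ *items*. Call the indices $3\ell<j\le J$ *bins*, and give them size $b_j=b$. Put $\rho=1/(\ell b)$ and $\gamma=\rho/(4J^2)$, and define points of $[0,1]^2$ by

$$y_j=\begin{cases}\big(b_j\rho-j\gamma,\ \ b_j\rho-(J-j)\gamma\big)&\text{for a bin},\\[2pt] \big(b_j\rho-(J+j)\gamma,\ \ b_j\rho-(2J-j)\gamma\big)&\text{for an item}.\end{cases}$$

For each $j$, create $Q$ mutations with observed row $y_j$, called the *copies* of $j$. Thus $q=JQ+1$. Let $\mathcal C^*=Q\gamma^2/(4\sigma^2)$.

**Lemma 8.1.** *If the partition exists, some tree has $\mathcal C(T)=0$. If some tree has $\mathcal C(T)<\mathcal C^*$, the partition exists.*

*Proof.* Given a partition, attach the bins to the root and the three items of each group to one bin. In each coordinate the bins sum to at most $1$. The items of a bin sum to at most $b\rho-3J\gamma$, which is less than the value of the bin. Replacing each $j$ by a path of its copies gives an exact fit.

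Conversely, suppose that $\mathcal C(T)<\mathcal C^*$, and let $F$ be the best fit for $T$. Each $j$ then has a copy $v_j$ with $\|F_{v_j}-y_j\|<\gamma/2$. If $i<j$ are both items or both bins, then $F_{v_i,1}>F_{v_j,1}$ and $F_{v_i,2}<F_{v_j,2}$. So neither of $v_i,v_j$ is an ancestor of the other.

Each $F_{v_j,1}$ is within $3J\gamma$ of $b_j\rho$, and $J$ such errors add up to less than $\rho$. The $b_j$ are integers. Therefore any inequality between sums of distinct $F_{v_j,1}$, or between such a sum and $1=\ell b\rho$, also holds for the corresponding integers.

It follows that no bin lies below an item, since every item is smaller than $b$. If some item were below no bin, then this item and all the bins would have disjoint subtrees, giving $\ell b+b_j\le\ell b$. So every item is below a bin. The items below one bin have disjoint subtrees, so their sizes sum to at most $b$. The total is $\ell b$, so each of these sums equals $b$. ∎

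**Proof of Theorem 4.1.** By Lemma 8.1 and (3), $\max w$ equals $1$ if the partition exists, and is at most $e^{-\mathcal C^*/2}$ otherwise. We have $\mathcal C^*=\Omega(q\gamma^2/J)$, and $J/\gamma^2$ is polynomial in $\ell$. So a polynomially large $Q$ gives $\mathcal C^*/2>q^{1-\delta}$. ∎

**Proof of Theorem 4.2(i).** We may assume that $\delta$ is rational. Take $\sigma=1/\lfloor q^\delta\rfloor$. Suppose that the partition exists, and let $(T^*,M^*)$ be an exact fit.

The set $(1-\sigma)M^*+\sigma\mathcal M$ occupies a fraction $\sigma^{2n}$ of $\mathcal M$. On it, each of the $2n$ frequencies is within $\sigma$ of its observed value, so $w(T^*,M)\ge e^{-n}$. The posterior probability that $\mathcal C(T)\ge\mathcal C^*$ is therefore at most

$$q^{q-2}\,e^{n}\,\sigma^{-2n}\,e^{-\mathcal C^*/2}=\exp\big(\mathcal O(q\log q)-\Omega(q^{1+2\delta}\gamma^2/J)\big).$$

This is below $1/4$ for a polynomially large $Q$.

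Run the sampler and compute $\mathcal C(T)$, a convex quadratic program that is solvable exactly in polynomial time. Answer "yes" if $\mathcal C(T)<\mathcal C^*$. By Lemma 8.1, this answer is never wrong. When the partition exists, it is given with probability at least $1/4$. Truncating long runs and repeating gives a one-sided error algorithm. Since $q$ is polynomial in the size of the instance, both conclusions follow. ∎

## 9 Hardness with fixed noise

In this section $\beta=\sigma^{-2}\ge1$ is fixed, and implied constants depend only on $\beta$.

We reduce from 3-Coloring (Garey and Johnson, 1979). Let the graph have $h\ge3$ vertices, edge set $\mathcal E$, and no isolated vertex. Put

$$\tau=\tfrac3{10},\qquad\lambda=\tfrac15,\qquad R=C_0h^5,\qquad Q\ge R^5,\qquad q=RQ,$$

where $C_0$ is a sufficiently large multiple of $10$ that depends only on $\beta$. Note that $\sqrt q\le Q/R^2$.

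Each vertex $a$ is represented by a set $C_a$ of $Q$ mutations, its *copies*. The remaining mutations are *blanks*. For each edge $ab$ we create two data columns, $y^{ab}$ and $y^{ba}$. The column $y^{ab}$ has the value

- $\tau+\lambda$ on $C_a$,
- $\tau-\lambda$ on $C_b$,
- $\tau$ on all other copies,
- $0$ on blanks.

Each column is repeated $P=1600R^2\lceil\log_2q\rceil$ times. Then $p=2|\mathcal E|P=h^{\mathcal O(1)}\log q$, so a polynomially large $Q$ ensures $p\le q^\delta$.

The columns of $M$ are independent under the prior. Hence $W(T)$ is proportional to $e^{P\Psi(T)}$, where

$$\Psi(T)=\sum_{ab\in\mathcal E}(\psi_{ab}+\psi_{ba}),\qquad \psi_{ab}=\ln\mathbb E\exp\Big(-\frac\beta2\sum_{v\in V}(F_v-y^{ab}_v)^2\Big).$$

From here on, $M$ is a single column, uniform on the simplex in $\mathbb R^q$, and $F_v$ is a number.

For a tree $T$, let $t_v=|\mathcal D_v|/q$ and $e_v=\tau-t_v$. For an edge $ab$, let

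$$S_{ab}=\sum_{v\in C_a\cup C_b}e_v^2,\qquad I_{ab}=\frac1{Q^2}\sum_{u\in C_a}\sum_{v\in C_b}\frac{|\mathcal D_u\cap\mathcal D_v|}{q}.$$

Finally, let

$$\Phi(T)=\sum_{ab\in\mathcal E}\Big(\frac{400\,S_{ab}}Q+4I_{ab}\Big),\qquad \psi^*=-2\beta\lambda^2Q+2\tau\beta^2\lambda^2\frac QR.$$

**Lemma 9.1.** *If $\Phi(T)<1$ for some tree $T$, the graph is 3-colorable.*

*Proof.* Choose an independent uniform copy $v_a\in C_a$ for each vertex $a$. By Markov's inequality and a union bound, with probability at least $1-\Phi(T)>0$ both of the following hold:

- $|e_{v_a}|<1/20$ for every vertex $a$;
- $|\mathcal D_{v_a}\cap\mathcal D_{v_b}|\le q/4$ for every edge $ab$.

Fix such a choice. Each chosen subtree has more than $0.25q$ and fewer than $0.35q$ nodes. Color $a$ by the highest chosen node on the path from the root to $v_a$. These highest nodes have disjoint subtrees, so there are at most three colors.

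If $a$ and $b$ have the same color, then $\mathcal D_{v_a}$ and $\mathcal D_{v_b}$ lie in a common set of fewer than $0.35q$ nodes, so they intersect. They are then nested, and their intersection has more than $q/4$ nodes. Hence $ab$ is not an edge. ∎

**Lemma 9.2.** *Let $\alpha\in\mathbb R^q$ satisfy $\sum_u\alpha_u=0$ and $|\alpha_u|\le\Lambda\le q/2$. Then*

$$\ln\mathbb E\,e^{\alpha\cdot M}\le\frac{\sum_u\alpha_u^2}{2q^2}+\frac{\Lambda^3}{q^2}+\ln(5q).$$

*Proof.* Let $f$ be the density of a sum of independent exponential variables with rates $q-\alpha_u$. The uniform density on the simplex is $(q-1)!$, so

$$f(1)=\prod_u(q-\alpha_u)\cdot e^{-q}\cdot\frac{\mathbb E\,e^{\alpha\cdot M}}{(q-1)!}.$$

The density of the sum is bounded by the maximum density of one summand, so $f(1)\le3q/2$. Stirling's bound gives $(q-1)!\,e^qq^{-q}\le e/\sqrt q$. Therefore

$$\mathbb E\,e^{\alpha\cdot M}\le5\sqrt q\,\prod_u(1-\alpha_u/q)^{-1}.$$

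Now use $-\ln(1-x)\le x+x^2/2+|x|^3$, which holds for $|x|\le1/2$. ∎

**Lemma 9.3.** *For every tree and every edge $ab$,*

$$\psi_{ab}+\psi_{ba}\le\psi^*-\frac\beta2S_{ab}-2\beta^2\lambda^2\frac QR\,I_{ab}+\mathcal O\Big(\frac Q{R^2}\Big).$$

*Proof.* Let $C=C_a\cup C_b$ and $S=S_{ab}$, and let $y$ be either of the two columns. Dropping the terms with $v\notin C$ can only increase the exponent. For $v\in C$, use

$$-\tfrac12(F_v-y_v)^2\le-\tfrac12(t_v-y_v)^2+(y_v-t_v)(F_v-t_v).$$

Since $\sum_uM_u=1$, we have $\beta\sum_{v\in C}(y_v-t_v)(F_v-t_v)=\alpha\cdot M$, where

$$\alpha_u=\beta\sum_{v\in C}(y_v-t_v)\big(\mathbf 1[u\in\mathcal D_v]-t_v\big).$$

These numbers sum to zero, and $|\alpha_u|\le2\beta Q\le q/2$. So Lemma 9.2 applies, and its last two terms are $\mathcal O(Q/R^2)$.

Write $\langle\cdot\rangle$ for the average over $u\in[q]$. Define

$$n_a(u)=\sum_{v\in C_a}\mathbf 1[u\in\mathcal D_v],\qquad E(u)=\sum_{v\in C}e_v\mathbf 1[u\in\mathcal D_v],$$

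and define $n_b$ likewise. Then $\alpha/\beta$ is the function $E\pm\lambda(n_a-n_b)$ minus its average, with opposite signs for the two columns. Subtracting the average does not increase the mean square. When we add the bounds for the two columns, the cross terms cancel, and we get

$$\psi_{ab}+\psi_{ba}\le-\beta(2\lambda^2Q+S)+\frac{\beta^2}{q}\Big(\lambda^2\langle(n_a-n_b)^2\rangle+\langle E^2\rangle\Big)+\mathcal O\Big(\frac Q{R^2}\Big). \tag{11}$$

By Cauchy–Schwarz, $\langle E^2\rangle\le2QS$. This contributes at most $2\beta^2S/R\le\beta S/4$ to (11).

Next, $0\le n_a,n_b\le Q$, and $\langle n_a+n_b\rangle=\sum_{v\in C}t_v\le2\tau Q+\sqrt{2QS}$, and $\langle n_an_b\rangle=Q^2I_{ab}$. Hence

$$\langle(n_a-n_b)^2\rangle\le2\tau Q^2+Q\sqrt{2QS}-2Q^2I_{ab}.$$

The middle term contributes $\beta^2\lambda^2\sqrt{2QS}/R\le\beta S/4+\mathcal O(Q/R^2)$ to (11). Collecting the terms proves the lemma. ∎

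**Lemma 9.4.** *If the graph is 3-colorable, there is a tree $T^*$ for which every edge satisfies $\psi_{ab}+\psi_{ba}\ge\psi^*-\mathcal O(h^3Q/R^2)$.*

*Proof.* Take a proper coloring that uses all three colors. For each color, hang from the root a path through all the copies of that color. Attach blanks as leaves to the end of the path until this *branch* has exactly $\tau q$ nodes. Attach the remaining blanks to the root as leaves. Every copy then has $0\le e_v\le h/R$.

Write $M_u=X_u/\sum_{u'}X_{u'}$, where the $X_u$ are independent exponential variables of mean $1$. Call their joint law $\mathbb P$. For any other law $\mathbb P'$ with a positive density, and any bounded function $U$, Jensen's inequality gives

$$\ln\mathbb E\,e^{U}\ge\mathbb E'U-\mathrm{KL}(\mathbb P'\,\|\,\mathbb P). \tag{12}$$

Consider the column $y=y^{ab}$, and let $\mu=\beta\lambda/R$. The vertices $a$ and $b$ have different branches. Put $\mu_u=\mu$ on the branch of $a$, $\mu_u=-\mu$ on the branch of $b$, and $\mu_u=0$ elsewhere. Under $\mathbb P'$, let the $X_u$ be independent exponential variables of mean $1+\mu_u$. Then

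$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=-\tau q\ln(1-\mu^2)=\tau\beta^2\lambda^2\frac QR+\mathcal O\Big(\frac Q{R^2}\Big). \tag{13}$$

Blanks are leaves, so their frequencies sum to at most $1$. They contribute at most $1$ to $\sum_v(F_v-y_v)^2$.

For a copy $v$, let $Y_v=\frac1q\sum_{u\in\mathcal D_v}X_u$, and let $Y=\frac1q\sum_uX_u$. Under $\mathbb P'$ these have means $f_v=(1+\mu_v)t_v$ and $1$, and variances at most $4/q$. Since

$$F_v-f_v=(Y_v-f_v)+F_v(1-Y),$$

we have $\mathbb E'(F_v-f_v)^2\le16/q$. Thus $\mathbb E'(F_v-y_v)^2\le(f_v-y_v)^2+\mathcal O(q^{-1/2})$. Over all copies, these error terms sum to $\mathcal O(\sqrt q)=\mathcal O(Q/R^2)$.

A copy outside $C_a\cup C_b$ has $|f_v-y_v|=\mathcal O(h/R)$. All such copies together contribute $\mathcal O(h^3Q/R^2)$.

For $v\in C_a\cup C_b$, the two columns of the edge give $f_v-y_v=-e_v\pm(\lambda-\mu t_v)$, with opposite signs. The two squares add up to

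$$2e_v^2+2(\lambda-\mu t_v)^2=2\lambda^2-4\lambda\mu\tau+\mathcal O(h^2/R^2).$$

There are $2Q$ such copies. Applying (12) and (13) to both columns, we obtain

$$\psi_{ab}+\psi_{ba}\ge-2\beta\lambda^2Q+4\tau\beta^2\lambda^2\frac QR-2\tau\beta^2\lambda^2\frac QR-\mathcal O\Big(\frac{h^3Q}{R^2}\Big).$$

This is the claim. ∎

**Proof of Theorem 4.2(ii).** Suppose that the graph is 3-colorable. Since $\beta\ge1$ and $\lambda=1/5$, every tree satisfies

$$\sum_{ab\in\mathcal E}\Big(\frac\beta2S_{ab}+2\beta^2\lambda^2\frac QR\,I_{ab}\Big)\ge\frac{Q}{800R}\,\Phi(T).$$

There are at most $h^2$ edges. By Lemmas 9.3 and 9.4, a tree with $\Phi(T)\ge1$ therefore has

$$\Psi(T^*)-\Psi(T)\ge\frac Q{800R}-\mathcal O\Big(\frac{h^5Q}{R^2}\Big)\ge\frac{Q}{1600R}=\frac{q}{1600R^2},$$

provided that $C_0$ is large enough. By the choice of $P$, this gives $W(T)\le q^{-q}W(T^*)$. There are $q^{q-2}$ trees, so the posterior probability that $\Phi(T)\ge1$ is at most $q^{-2}$.

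Run the sampler and answer "yes" if $\Phi(T)<1$, which can be checked in polynomial time. By Lemma 9.1, this answer is never wrong. For a 3-colorable graph, it is given with probability at least $1/2-q^{-2}\ge1/4$. Since $q$ is polynomial in $h$, both conclusions follow as in case (i). ∎
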